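# Hidden Brownian Dynamics in a Box Is Identifiable up to Decoupled Coordinates and Mirror Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

Free energy landscapes are often inferred from a noisy signal whose dependence on the latent state is unknown and many-to-one. We determine exactly when two such models produce the same data. The setting is stationary overdamped Brownian dynamics with constant diffusion, in a reflecting box of any dimension, sampled at a fixed interval. The landscape has bounded second derivatives, and both its Laplacian and the emission distribution are continuous almost everywhere. Two models have the same observed law if and only if, once unobserved decoupled coordinates are deleted, their extensions by mirror reflection are congruent. No genericity, injectivity or knowledge of the noise is assumed. Among models with confining walls, only the isometries of the box and the decoupled coordinates remain. Two counterexamples mark the limits of the result. One crease in the landscape allows a continuum of indistinguishable models. With a position-dependent diffusion tensor on a three-dimensional manifold, an analytic landscape with two global minima can be indistinguishable from one with a ring of them.

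---

Briand and Grubmüller [1] infer a free energy landscape jointly with the emission function that maps latent states to signals. Both are non-parametric, and the emission may take the same value in distinct states. Interpreting the result requires that no essentially different landscape explains the data equally well. They describe the remaining freedom as a gauge of the latent coordinate, without proof, and note that joint identifiability with the noise distribution is untested. They also suggest that further observables would supply the information needed in higher latent dimension.

For discrete states, this is the problem of Blackwell and Koopmans [2], solved by Ito, Amari and Kobayashi [3]. The answer is discouraging: when states share a signal, whole families of kinetic schemes can have the same output [4]. One might expect a continuum of states to make matters worse.

Results for continuous states impose additional structure. Gassiat, Le Corff and Lehéricy [5] remove unknown additive noise, which identifies the law of the signal but not the dynamics behind a non-injective emission. Wang et al. [6] identify latent diffusions from invertible emissions and two diffusion regimes. Takens' theorem [7] concerns deterministic dynamics and generic observables, and a proposed stochastic counterpart [8] also rests on non-degeneracy conditions. Genericity leaves open which particular models are exceptional. Scenery reconstruction [9, 10] allows degenerate emissions, but the law of the latent motion is known. The boundary control method [11, 12] recovers an unknown medium from measurements resolved in space on a known region, which a scalar signal does not provide.

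Here we solve the Blackwell–Koopmans problem for the model of [1] in every dimension, under the regularity assumptions (A1) and (A2) below. These cover the spline representations used there, as well as emissions with folds, plateaus and thresholds. We list all ambiguities and deduce posterior consistency on compact classes of walled models with Gaussian noise. We then show that the classification can fail if the landscape is only Lipschitz or the diffusion is not constant.

## 1 Results

### 1.1 Hidden Brownian dynamics model

A *model* is a triple $(\Omega,G,K)$. The latent space is a box $\Omega=\prod_{i=1}^n(0,\ell_i)$. The latent process is the stationary solution of

$$dX_t=-\nabla G(X_t)\,dt+\sqrt2\,dW_t$$

with normal reflection at the boundary, and we normalize $\int_\Omega e^{-G}=1$. Energies are in units of $k_BT$, and the constant diffusion coefficient is absorbed into the side lengths.

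Given $X$, the observations $Y_j$ are independent with laws $K(X_{j\Delta t})$ on a Polish space $\mathcal Y$. The kernel $K$ contains both the emission function and the noise. In [1], $K(x)=p_{\rm obs}(\cdot\mid f(x))$. Kernels that agree almost everywhere are identified. We assume:

**(A1) Landscape.** $G\in W^{2,\infty}(\Omega)$, and $\Delta G$ has a version that is continuous at almost every point.

**(A2) Emission.** The map $x\mapsto K(x)$ is Borel, and weakly continuous at almost every point.

Two models are *equivalent* if their observation sequences have the same law. They share $\Delta t$ and $\mathcal Y$, but their boxes and dimensions may differ.

### 1.2 Classification of equivalent models

There are two evident sources of equivalence.

The first is decoupling. A set $I$ of coordinates is a *spectator set* if $K$ does not depend on $x_I$ and $G(x)=G_1(x_{I^c})+G_2(x_I)$. The latter condition says that $\partial_i\partial_jG=0$ for $i\in I$ and $j\notin I$, so a union of spectator sets is a spectator set. Deleting the largest one gives the *reduced model*, which has the same observed law and no spectators.

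The second is folding. Repeated reflection in the faces of $\Omega$ extends $G$ and $K$ periodically to $\mathbb R^n$. We call this extension the *unfolding*. A model and its double across a face have the same unfolding and the same observed law.

**Theorem 1 (Classification).** *Two models satisfying (A1) and (A2) are equivalent if and only if their reduced models have the same dimension $k$, and some Euclidean isometry $\gamma$ of $\mathbb R^k$ matches the unfoldings of the reduced models:*

$$G'\circ\gamma=G+\text{const},\qquad K'\circ\gamma=K\quad\text{a.e.}$$

### 1.3 Confining walls and posterior consistency

Call a model *walled* if the normal derivative of $G$ does not vanish identically on any face. The confining potential of [1] ensures this, unless the inferred part of the landscape cancels its slope over an entire face.

**Corollary 2 (Identifiability up to gauge).** *Assume (A1) and (A2).*

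1. *Two walled models are equivalent if and only if an isometry between the boxes of their reduced models matches the landscapes and the emission kernels.*
2. *If $G$ is not a sum of functions of two complementary non-empty sets of coordinates, and $K$ is not constant, then the model has no spectators.*

Among walled models in one dimension, every non-constant emission therefore determines the landscape and the emission kernel up to reflection, however many branches it has. In higher dimension, one binary detector identifies a coupled landscape and its dimension among reduced walled models. For additive noise, $K$ determines $f$ and the noise law up to a constant shifted between them.

**Corollary 3 (Posterior consistency).** *Fix $\Omega$ and $\sigma>0$, and let $K(x)=\mathcal N(f(x),\sigma^2)$. Let $\Theta\subset C^1(\bar\Omega)\times C(\bar\Omega)$ be a compact set of walled models $\theta=(G,f)$ satisfying (A1). Suppose the data come from a model $\theta_0$ that has no spectators and lies in the support of a prior on $\Theta$. Then, for every $\varepsilon>0$, the posterior mass of*

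$$\{\theta:\ \min_\gamma\|\theta-\theta_0\circ\gamma\|_{C^1\times C}\ge\varepsilon\}$$

*given $N$ observations tends to zero in probability as $N\to\infty$. Here $\gamma$ ranges over the finitely many isometries of $\Omega$.*

### 1.4 Indistinguishable landscapes outside the model

The bound on second derivatives cannot be relaxed to a bound on first derivatives.

**Theorem 4 (One crease).** *On the rectangle $(0,\pi)\times(-1,1)$, with coordinates $(q,y)$ and constant diffusion, there is a continuum of Lipschitz landscapes with the following properties. Each is smooth on both sides of $y=0$, and none is a sum $G_1(q)+G_2(y)$. Their unfoldings are pairwise non-congruent. They all give the same observed law for every emission that depends only on $q$.*

In Theorem 1, equivalent models are two presentations of one underlying process. More generally, say that two models have a *common factor* if both map onto the same stationary Markov process, by maps that intertwine the transition semigroups, and both emissions are the same function of the image. Position-dependent diffusion allows equivalence without a common factor.

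**Theorem 5 (Hidden duality).** *On $S^1\times S^2$ there are two real-analytic metrics $g_\pm$ and landscapes $G_\pm$ whose stationary diffusions, with generators $\Delta_{g_\pm}-\nabla_{g_\pm}G_\pm\cdot\nabla$, have the following properties.*

1. *They give the same observed law for every emission that depends only on $q\in S^1$.*
2. *$G_+$ has exactly two global minimizers, whereas the global minimizers of $G_-$ contain a circle.*
3. *For the emission $\mathcal N(\cos q,\sigma^2)$, the two models have no common factor.*

## 2 Discussion

Within the model of Section 1.1, non-injectivity of the emission is not by itself an obstacle to identification. The contrast with discrete states comes from locality. The wave equation associated with the dynamics has finite speed and unique continuation, so the data determine the distance to every region that the sensor can single out.

The result also separates two modeling choices. Further observables may improve accuracy in higher dimension, but a coupled landscape does not need them for identification. Constant diffusion, on the other hand, is a substantive assumption. In Theorem 5 the data do not determine even the number of deepest wells.

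Several limitations remain. Theorem 1 concerns exact equality of laws and gives no rate of recovery. Its proof uses reversibility, the geometry of the box, and continuity almost everywhere. Corollary 3 assumes a correctly specified model and a compact parameter set. We do not classify equivalent models with position-dependent diffusion.

## 3 Methods

### 3.1 Operator form of the model

Let $\psi=e^{-G/2}$, and let $L=\Delta-\nabla G\cdot\nabla$ with Neumann conditions. The operator $H=-\psi L\psi^{-1}$ is non-negative and self-adjoint on the complex space $L^2(\Omega,dx)$, with kernel spanned by $\psi$. Its form, with domain $H^1(\Omega)$, is

$$\mathcal E(u,v)=\int_\Omega\big(\nabla u\cdot\nabla\bar v+Vu\bar v\big)+\int_{\partial\Omega}h\,u\bar v,\qquad V=\frac{\Delta\psi}{\psi},\quad h=\tfrac12\partial_\nu G. \tag{1}$$

By (A1), $V$ is bounded and continuous almost everywhere, and $h$ is Lipschitz on each face. We write $H_0$ and $\mathcal E_0$ for the case $V=h=0$.

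Set $P=e^{-\Delta t\,H}$. For bounded continuous $\zeta:\mathcal Y\to\mathbb R$, let $k_\zeta(x)=\int\zeta\,dK(x)$ act by multiplication. Then

$$\mathbb E\prod_{j=0}^m\zeta_j(Y_j)=\langle k_{\zeta_0}Pk_{\zeta_1}\cdots Pk_{\zeta_m}\psi,\psi\rangle. \tag{2}$$

### 3.2 Results used from the literature

**Unique continuation** (Tataru [13]; see [14]). Let $w\in H^1_{\rm loc}$ solve $\partial_t^2w-\Delta w+b(x)\cdot\nabla w=0$, with $b$ bounded and independent of time. If $w$ vanishes on one side of a smooth non-characteristic hypersurface near a point, it vanishes near that point. Consequently, a solution on $\mathbb R\times\mathbb R^n$ that vanishes near $(-r,r)\times\{x_0\}$ vanishes on $\{|t|+|x-x_0|<r\}$.

**Regularization** (Lasry and Lions [15]). For bounded uniformly continuous $a$ on $\mathbb R^n$, put $Q_sa(x)=\inf_z\{a(z)+|x-z|^2/2s\}$. Then $-Q_{s/2}(-Q_sa)$ is $C^{1,1}$ and converges uniformly to $a$ as $s\downarrow0$.

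**Separated frequencies** (Montgomery and Vaughan [16]). If the real numbers $\omega_j$ are $\delta$-separated, then

$$\int_0^s\Big|\sum_j c_je^{i\omega_jr}\Big|^2dr\le(s+2\pi/\delta)\sum_j|c_j|^2.$$

### 3.3 Structure of the proof

Equal laws give an operator linking the two models (S1.1). We study the algebra of functions whose multiplication operators it links.

This algebra contains distance functions (S1.2), by an argument from Belishev's boundary control method [11]. It is also closed under transport along straight lines (S1.3). That step uses a high-velocity limit, in the spirit of inverse scattering [17] and of phase kicks in quantum control [18]. Related links between function algebras and equidistant partitions appear in [19].

Straight lines in the periodic unfolding are recurrent, and we show that this forces the algebra to come from a flat quotient (S1.4). The linking operator is then a constant matrix (S1.5), a transplantation in the sense of [20]. Finally, any coupling to a discarded coordinate would produce a new function in the algebra, which is impossible (S1.6).

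# Supplementary Information

## S1 Proof of the classification

Until the converse at the end of S1.6, we fix two equivalent models. Primes refer to the second.

### S1.1 An operator linking the two models

**Lemma S-1.** *There is a bounded operator $U:L^2(\Omega)\to L^2(\Omega')$ with $U\psi=\psi'$, $U^*\psi'=\psi$, $Uk_\zeta=k'_\zeta U$ for every $\zeta$, and $UF(H)=F(H')U$ for every bounded Borel $F$.*

*Proof.* Taking some $\zeta_j=1$ in (2) places arbitrary positive powers of $P$ between the multiplication operators. Since $0\le P\le1$ and $P$ is injective, the operators $1-(1-P)^j$ converge strongly and boundedly to the identity. They are polynomials in $P$ without constant term. Hence $\langle A\psi,\psi\rangle=\langle A'\psi',\psi'\rangle$ for every word $A$ in $P$ and the $k_\zeta$.

The generators are self-adjoint, so $A\psi\mapsto A'\psi'$ extends to a unitary map between the closed spans of these vectors. Extend it by zero on the orthogonal complement, which is invariant under the generators. The last assertion follows from $UP=P'U$ and the spectral theorem. ∎

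We say that $U$ *links* operators $A,A'$ if $UA=A'U$, and links forms $\mathcal Q,\mathcal Q'$ if $\mathcal Q'(Uu,v)=\mathcal Q(u,U^*v)$. By Lemma S-1, $U$ and $U^*$ are bounded on $H^1$, and $U$ links $\mathcal E$ and $\mathcal E'$. All arguments below also apply to $U^*$ with the models exchanged.

Let $\mathcal M$ be the set of pairs $(a,a')$ of bounded real functions linked by $U$. It is an algebra, closed under bounded Borel functions and bounded pointwise limits. Since $\langle F(a)\psi,\psi\rangle=\langle F(a')\psi',\psi'\rangle$, the two members of a pair have the same essential range.

Let $\mathcal A\subset\mathcal M$ consist of the pairs that are continuous on the closed boxes. By unfolding, we regard an element of $\mathcal A$ as one function on $\mathbb R^n\sqcup\mathbb R^{n'}$.

### S1.2 Distance functions

Let $S$ be an open subset of $\Omega$, or a relatively open subset of its open faces. Write $d_S$ for the distance to $S$, with $d_\emptyset=\infty$. Let $Z_S$ be the space of $u\in H^1(\Omega)$ vanishing on $S$, in the trace sense in the second case.

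**Lemma S-2.** *If $UZ_S\subset Z_{S'}$ and $U^*Z_{S'}\subset Z_S$, then either both sets are empty or $(d_S,d_{S'})\in\mathcal A$. This applies in particular to open sets with $(1_S,1_{S'})\in\mathcal M$.*

*Proof.* We claim that, for $u\in H^1$ and $r>0$,

$$\cos(t\sqrt H)u\in Z_S\ \text{ for all }|t|<r\quad\Longleftrightarrow\quad u=0\ \text{ on }\{d_S<r\}. \tag{3}$$

The unfolding $w$ of $\psi^{-1}\cos(t\sqrt H)u$ solves $\partial_t^2w-\Delta w+\nabla G\cdot\nabla w=0$ on $\mathbb R\times\mathbb R^n$, and the unfolded $\nabla G$ is bounded. Finite propagation speed gives the implication from right to left. For open $S\subset\Omega$, unique continuation gives the converse.

If $S$ lies on the boundary, fix $x_0\in S$. Near $(-r,r)\times\{x_0\}$, extend $w|_\Omega$ by zero across the face. The zero trace and the Neumann condition make this extension an $H^1$ weak solution. By local unique continuation it vanishes near that segment. So does $w$, and the global statement proves (3).

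The left side of (3) is preserved by $U$ and $U^*$. For all but countably many $r$, the $L^2$ closure of the space it defines is $L^2(\{d_S>r\})$, and likewise in the second model. Thus $U$ links the orthogonal projections $1_{\{d_S>r\}}$ and $1_{\{d_{S'}>r\}}$. Equality of essential ranges shows that the sets are empty together. If they are non-empty, integrate over $r$. ∎

Let $\mathcal A^1$ be the set of elements of $\mathcal A$ whose unfoldings are $C^{1,1}$.

**Lemma S-3.**

1. *If both members of $(a,a')\in\mathcal M$ are continuous almost everywhere, then they are almost everywhere given by one and the same Borel function of a sequence of elements of $\mathcal A$.*
2. *$\mathcal A^1$ is uniformly dense in $\mathcal A$.*

*Proof.* *Part (1).* The interior $S_c$ of $\{a>c\}$ contains every continuity point in that set. Hence $(1_{S_c},1_{S'_c})\in\mathcal M$, and Lemma S-2 applies. At every continuity point,

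$$a(x)=\sup\{c\in\mathbb Q:\ S_c\ne\emptyset,\ d_{S_c}(x)=0\}.$$

The same formula holds for $a'$.

*Part (2).* Unfolding commutes with taking the distance to a set. For $a\in\mathcal A$,

$$Q_sa=\inf_{c\in\mathbb Q,\ c>\min a}\big(c+d_{\{a<c\}}^2/2s\big).$$

This function is continuous, and it lies in $\mathcal M$ by Lemma S-2. So $\mathcal A$ is stable under $Q_s$, and the Lasry–Lions theorem applies. ∎

### S1.3 Transport along straight lines

**Lemma S-4.** *If $a\in\mathcal A$, $\varphi\in\mathcal A^1$ and $t\in\mathbb R$, then $x\mapsto a(x+t\nabla\varphi(x))$ belongs to $\mathcal A$.*

*Proof.* Changing the sign of $\varphi$ if necessary, assume $t>0$. Put $s=t/2\lambda$. The operator

$$T_\lambda=e^{-i\lambda\varphi}e^{isH}\,a\,e^{-isH}e^{i\lambda\varphi}$$

is linked to its primed version. Linking passes to weak limits, so it suffices to show that $T_\lambda$ converges weakly to multiplication by $a(x+t\nabla\varphi(x))$ as $\lambda\to\infty$.

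*Step 1: flat landscape.* Replace $H$ by $H_0$, and identify $L^2(\Omega)$ with the reflection-invariant functions on the torus $\prod_i\mathbb R/2\ell_i\mathbb Z$. For a character $e^{i\xi\cdot x}$ of that torus,

$$\big(e^{isH_0}e^{i\xi\cdot x}e^{-isH_0}u\big)(x)=e^{is|\xi|^2}e^{i\xi\cdot x}\,u(x+2s\xi).$$

Conjugation by $e^{i\lambda\varphi}$ adds the factor $\exp\big(i\lambda[\varphi(x+t\xi/\lambda)-\varphi(x)]\big)$. The strong limit is therefore multiplication by $e^{i\xi\cdot(x+t\nabla\varphi(x))}$. Uniform approximation by trigonometric polynomials gives the claim for $a$.

*Step 2: the free evolution has small boundary values on average.* For $s\le1$ and $v\in H^1$,

$$\int_0^s\|e^{-irH_0}v\|_{L^2(\partial\Omega)}^2\,dr\le C\sqrt s\,\|v\|^2. \tag{4}$$

To see this on one face, expand $v$ in cosines and use orthogonality in the tangential variables. Normal modes of index $j\le M$ contribute at most $CsM\|v\|^2$, by Cauchy–Schwarz. The frequencies $\pi^2j^2/\ell_i^2$ with $j>M$ are $cM$-separated, so those modes contribute at most $C(s+1/M)\|v\|^2$. Take $M=s^{-1/2}$.

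*Step 3: comparison.* Let $u\in H^1$, $v=e^{i\lambda\varphi}u$ and $z=(e^{-isH}-e^{-isH_0})v$. Both groups are uniformly bounded on $H^1$, so $\|z\|=O(1)$ and $\|z\|_{H^1}=O(\lambda)$. Duhamel's formula gives

$$\|z\|^2\le\int_0^s\big|(\mathcal E-\mathcal E_0)\big(e^{-irH_0}v,\ e^{i(s-r)H}z\big)\big|\,dr.$$

The term containing $V$ is $O(s)$. By the trace inequality $\|w\|^2_{L^2(\partial\Omega)}\le C\|w\|\|w\|_{H^1}$, the second argument has squared boundary norm $O(\lambda)$. By (4) and Cauchy–Schwarz, the boundary term is then $O\big(s^{1/4}(s\lambda)^{1/2}\big)=O(\lambda^{-1/4})$.

Thus $\|z\|\to0$. Between $H^1$ functions, the matrix elements of $T_\lambda$ have the limits found in Step 1. The $T_\lambda$ are uniformly bounded, which completes the proof. ∎

### S1.4 The algebra comes from a flat quotient

**Lemma S-5.** *After permuting coordinates, $\Omega=\Omega_1\times\Omega_2$ and $\Omega'=\Omega_1'\times\Omega_2'$, where $\Omega_1$ and $\Omega_1'$ have the same dimension $k$. After moving $\Omega_1'$ by an isometry of $\mathbb R^k$, there is a discrete group $\Gamma$ of isometries of $\mathbb R^k$ such that:*

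1. *the reflection groups $R$ and $R'$ of $\Omega_1$ and $\Omega_1'$ have finite index in $\Gamma$;*
2. *$\mathcal A$ consists exactly of the pairs $(a(q),a(q))$, where $q$ is the first-factor coordinate and $a$ is continuous and $\Gamma$-invariant.*

*Proof.* For $x,z\in\mathbb R^n\sqcup\mathbb R^{n'}$, write $x\sim z$ if every element of $\mathcal A$ takes the same value at both. Every class meets both components. Otherwise, compactness of the boxes would give a sum of squares in $\mathcal A$ that vanishes somewhere on one component and is bounded away from zero on the other, contradicting equality of ranges.

Let $D_x=\{\nabla\varphi(x):\varphi\in\mathcal A^1\}$. If $x\sim z$, Lemma S-4 gives

$$x+t\nabla\varphi(x)\sim z+t\nabla\varphi(z)\qquad(t\in\mathbb R,\ \varphi\in\mathcal A^1). \tag{5}$$

Applying $\varphi$ and differentiating at $t=0$ gives $|\nabla\varphi(x)|=|\nabla\varphi(z)|$. So $\nabla\varphi(x)\mapsto\nabla\varphi(z)$ is a well-defined linear isometry $I_{xz}:D_x\to D_z$.

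Let $k$ be the largest dimension of $D_x$, and call $x$ *regular* if it attains $k$. The regular points form an open union of classes.

*Step 1: Hessians vanish along classes.* Near a regular point, choose $\varphi_1,\dots,\varphi_k\in\mathcal A^1$ whose gradients form a basis of $D_z$ at every nearby $z$. Every element of $\mathcal A^1$, hence of $\mathcal A$, is locally constant on their joint level sets. Thus each $u\perp D_z$ is the initial velocity of a $C^1$ curve $z(\epsilon)$ in the class of $z$.

Let $\varphi$ be one of the $\varphi_i$. At almost every $z$, its gradient is differentiable with symmetric derivative $M$. Put $v=\nabla\varphi(z)$ and $w=Mu$. Choose $t_j\to\infty$ such that $t_jv\to0$ modulo the period lattice. For fixed real $r$ and $s$, apply (5) to $z(s/t_j)\sim z$ with $t=t_j+r$. Since

$$\nabla\varphi\big(z(s/t_j)\big)=v+(s/t_j)w+o(1/t_j),$$

periodicity and continuity give

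$$z+sw+rv\sim z+rv.$$

Apply $\varphi$ and differentiate in $r$ at zero to get $\nabla\varphi(z+sw)\cdot v=|v|^2$. Also $|\nabla\varphi(z+sw)|=|v|$, because $z+sw\sim z$. Hence $\nabla\varphi(z+sw)=v$ for all $s$, and so $Mw=0$. Symmetry now yields $|w|^2=u\cdot Mw=0$.

*Step 2: $D_z$ is locally constant on the regular set.* By Step 1 and symmetry, the Hessian of each $\varphi_i$ has range in $D_z$ almost everywhere. Let $\Pi(z)$ be the orthogonal projection onto $D_z$, which is locally Lipschitz. Differentiating $(1-\Pi)\nabla\varphi_i=0$ gives $(\partial\Pi)\Pi=0$. Therefore $\partial\Pi=(\partial\Pi)\Pi+\Pi(\partial\Pi)=0$ almost everywhere.

*Step 3: global invariance.* Fix a regular $x$. Consider the points $z\in x+D_x^\perp$ such that $z\sim x$ and $\nabla\varphi(z)=\nabla\varphi(x)$ for all $\varphi\in\mathcal A^1$. This set is closed, and it is relatively open by Step 2. So it is all of $x+D_x^\perp$. By (5),

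$$x+u+v\sim x+v\qquad(u\in D_x^\perp,\ v\in D_x).$$

Thus $D_x^\perp$ is exactly the space of directions along which all of $\mathcal A$ is constant on this component. That space is invariant under each coordinate reflection, so it is spanned by coordinate axes. This gives the two product decompositions, with $\mathcal A$ depending only on $q\in\mathbb R^k$.

*Step 4: the group.* For regular $x\sim z$, (5) shows that the isometry $x+v\mapsto z+I_{xz}v$ of the $q$-spaces matches all elements of $\mathcal A$. Use one such pair in different components to identify the two copies of $\mathbb R^k$.

Let $\Gamma$ be the group of isometries that preserve every element of $\mathcal A$. It contains $R$ and $R'$, and the class of a regular point is its $\Gamma$-orbit. Take a ball $B$ of regular points on which $(\varphi_1,\dots,\varphi_k)$ is injective. If $g\in\Gamma$ and $gB$ meets $B$, then $g$ fixes a non-empty open set pointwise, so it is the identity. Hence $\Gamma$ is discrete, and the cocompact subgroups $R$ and $R'$ have finite index.

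It remains to separate all orbits. For $q\in B$, a convergent sum of non-negative elements gives $a\in\mathcal A$ with zero set $\Gamma q$. Letting $c\downarrow0$ in $d_{\{a<c\}}$ shows that $\operatorname{dist}(\cdot,\Gamma q)\in\mathcal A$. So $z\sim\tilde z$ implies

$$\operatorname{dist}(q,\Gamma z)=\operatorname{dist}(q,\Gamma\tilde z)\qquad(q\in B).$$

On some smaller ball, each side is the distance to one fixed orbit point. These two points must coincide, so $\Gamma z=\Gamma\tilde z$. The Stone–Weierstrass theorem finishes the proof. ∎

By Lemma S-3(1), applied to a countable determining family of functions $\zeta$, both emission kernels are the same $\Gamma$-invariant function of $q$. If $k=0$, they are constant and the forward implication of Theorem 1 holds. Assume $k\ge1$ from now on.

### S1.5 The linking operator is a constant matrix

Write $x=(q,y)$ and unfold in $q$. Define

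$$\hat u(q)=\big(u(gq,\cdot)\big)_{g\in R\backslash\Gamma}\ \in\ \mathcal H=\bigoplus_{R\backslash\Gamma}L^2(\Omega_2).$$

Let $\mathcal H^1$ be the corresponding sum of $H^1$ spaces. If $\Omega_2$ is a point, each summand is $\mathbb C$. For a fundamental domain $F$ of $\Gamma$, the map $u\mapsto\hat u|_F$ is unitary onto $L^2(F;\mathcal H)$.

Call a point of $\mathbb R^k$ *free* if its stabilizer in $\Gamma$ is trivial. Call it *simple* if its stabilizer is $\{1,s\}$ for a reflection $s$. All other points lie in a locally finite union of affine subspaces of codimension at least two.

Near a free point, $\hat u$ can be prescribed arbitrarily. Near a simple point, the only constraint is $\hat u(sq)=\rho_s\hat u(q)$, where $\rho_s$ permutes the components by $g\mapsto gs$.

**Lemma S-6.** *There is a bounded operator $U_0:\mathcal H\to\mathcal H'$ such that $\widehat{Uu}(q)=U_0\hat u(q)$ almost everywhere. It links $\rho_s$ and $\rho'_s$ at every simple point. Both $U_0$ and $U_0^*$ preserve $H^1$ regularity.*

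*Proof.* By Lemma S-5, $U$ commutes with scalar multiplication on $F$. It is therefore decomposable: $\widehat{Uu}(q)=U(q)\hat u(q)$ for almost every $q\in\mathbb R^k$.

For smooth $\Gamma$-invariant $a$, we have $\partial_\nu a=0$ and $\Delta a\in\mathcal A$. Moreover,

$$\mathcal E(au,v)-\mathcal E(u,av)=-\langle2\nabla a\cdot\nabla u+u\,\Delta a,\ v\rangle.$$

So $U(\nabla a\cdot\nabla u)=\nabla a\cdot\nabla(Uu)$ for $u\in H^1$. Near a free point, take $a$ linear and $\hat u$ equal to a constant $\alpha\in\mathcal H^1$. Then $U(q)\alpha$ has zero gradient. Hence $U(q)$ is locally constant on the free set.

Near a simple point, let $U_+$ and $U_-=\rho'_sU_+\rho_s$ be its values on the two sides of the mirror. If $\alpha\in\mathcal H^1$ is $\rho_s$-invariant, some $u\in H^1$ has $\hat u=\alpha$ near that point. Since $\widehat{Uu}$ is $H^1$, it has no jump, so $U_+\alpha=\rho'_sU_+\alpha$. Thus $U_+$ preserves invariant vectors, and by symmetry so does $U_+^*$. It follows that $U_+\rho_s=\rho'_sU_+$ and $U_-=U_+$.

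The set of free and simple points is connected, so $U(q)$ is constant. The last assertion follows from the same property of $U$ and $U^*$. ∎

### S1.6 Separation of the landscape

Consider forms on $\mathcal H^1$ of the type

$$\mathcal D(\alpha,\beta)=\sum_g\Big(\int_{\Omega_2}w_g\,\alpha_g\bar\beta_g+\int_{\partial\Omega_2}\omega_g\,\alpha_g\bar\beta_g\Big), \tag{6}$$

with bounded real coefficients, where each $w_g$ is continuous almost everywhere and each $\omega_g$ is continuous on each face.

**Lemma S-7.** *If $U_0$ links two forms $\mathcal D,\mathcal D'$ of type (6), then all $\omega_g$ and $\omega'_g$ vanish, and all $w_g$ and $w'_g$ equal one common constant almost everywhere.*

*Proof.* Take a non-zero smooth $\chi\ge0$ supported in a ball whose $\Gamma$-images are disjoint, and set

$$\mathcal W(u,v)=\int\chi(q)\,\mathcal D\big(\hat u(q),\hat v(q)\big)\,dq=\int_\Omega w\,u\bar v+\int_{\Omega_1\times\partial\Omega_2}\omega\,u\bar v.$$

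Here $w(gq,y)=\chi(q)w_g(y)$ for $q$ in the ball, and similarly for $\omega$. By Lemma S-6, $U$ links $\mathcal W$ and $\mathcal W'$.

Let $S$ be the part of the open faces where $\omega\neq0$. The functional $v\mapsto\mathcal W(u,v)$ is bounded on $L^2$ exactly when $u\in Z_S$. Hence $UZ_S\subset Z_{S'}$ and $U^*Z_{S'}\subset Z_S$.

If $S$ were non-empty, Lemmas S-2 and S-5 would make $d_S$ independent of $y$. This is impossible, since $d_S$ vanishes at some point of $\Omega_1\times\partial\Omega_2$ and is positive in $\Omega$. The same applies to $S'$.

So $\omega=\omega'=0$ and $(w,w')\in\mathcal M$. By Lemmas S-3(1) and S-5, $w$ and $w'$ are the same $\Gamma$-invariant function of $q$, which is the claim. ∎

**Proof of Theorem 1.** Deleting spectators preserves the observed law and the assumptions, so we may assume that both models are reduced. We first suppose that they are equivalent.

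*Step 1: the interior and the faces in $y$.* Define

$$\mathcal F_q(\alpha,\beta)=\sum_g\Big(\int_{\Omega_2}\big(\nabla_y\alpha_g\cdot\nabla_y\bar\beta_g+V(gq,y)\,\alpha_g\bar\beta_g\big)+\int_{\partial\Omega_2}h(gq,y)\,\alpha_g\bar\beta_g\Big).$$

Then (1) becomes

$$\mathcal E(u,v)=\int_F\langle\nabla_q\hat u,\nabla_q\hat v\rangle\,dq+\int_F\mathcal F_q(\hat u,\hat v)\,dq+\int_{\partial\Omega_1\times\Omega_2}h\,u\bar v. \tag{7}$$

The first term is linked because $U_0$ is constant. Testing (7) near free points, with countable dense families of vectors, shows that $U_0$ links $\mathcal F_q$ and $\mathcal F'_q$ for almost every $q\in\mathbb R^k$.

For almost every pair $(q,\tilde q)$, the difference $\mathcal F_q-\mathcal F_{\tilde q}$ has type (6), by (A1) and Fubini's theorem. Lemma S-7 gives

$$V(q,y)=V_1(q)+V_2(y),\qquad V'(q,y')=V_1(q)+V_2'(y'),$$

with the same function $V_1$ on $\mathbb R^k$. It also shows that $h$ is independent of $q$ on $\Omega_1\times\partial\Omega_2$, and likewise for $h'$.

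*Step 2: the faces in $q$.* The first two terms of (7) are linked, so the third is too. For a simple point $q$, let $\kappa(q,y)$ be the unfolded value of $h$ if $q$ lies on a mirror of $R$, and zero otherwise. Let $\kappa_q$ act on $\mathcal H$ by multiplication by $(\kappa(gq,y))_g$.

Test the third term near $q$, using even cutoffs times invariant vectors. Since $\kappa_q$ is continuous along the mirror, we obtain

$$\langle\kappa'_qU_0\alpha,\beta\rangle=\langle\kappa_q\alpha,U_0^*\beta\rangle$$

whenever $\rho_s\alpha=\alpha$ and $\rho'_s\beta=\beta$. A component of $\kappa_q$ can be non-zero only if $gsg^{-1}\in R$, that is, if $Rgs=Rg$. Hence $\kappa_q=\rho_s\kappa_q=\kappa_q\rho_s$, and likewise for $\kappa'_q$. Since $U_0$ links $\rho_s$ and $\rho'_s$, the identity extends to all $\alpha$ and $\beta$.

By Lemma S-7, $\kappa(q,y)=\kappa'(q,y')=:\kappa(q)$ at every simple point. Simple points have full surface measure in the mirrors.

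*Step 3: factorization.* By Steps 1 and 2, $H$ is the sum of an operator in $q$ and an operator in $y$. Its lowest eigenvalue is simple, so $\psi(q,y)=\psi_1(q)\psi_2(y)$. Since $K$ depends only on $q$, the coordinates $y$ form a spectator set. The model is reduced, so this set is empty. The same holds for the second model, and $n=n'=k$.

*Step 4: equality of the landscapes.* The translation lattices of $R$ and $R'$ have finite index in $\Gamma$, so they share a lattice $\Lambda$. The unfoldings of $\psi$ and $\psi'$ are positive eigenfunctions, on $\mathbb R^k/\Lambda$, of the same form

$$\int\big(|\nabla u|^2+V_1|u|^2\big)+2\int_{\rm mirrors}\kappa\,|u|^2.$$

They are not orthogonal, so their eigenvalues agree. After subtracting that eigenvalue, the form equals $\int\psi^2|\nabla(u/\psi)|^2$. It vanishes at $u=\psi'$, so $\psi'/\psi$ is constant. The emission kernels were matched in S1.4, and the forward implication is proved.

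*Step 5: the converse.* Run the diffusion on $\mathbb R^k$ in the unfolded landscape, from any starting point, and observe it through the unfolded kernel. Folding this process gives the reflected diffusion, which converges to equilibrium in total variation. The stationary observed law is therefore the limit of the law of $(Y_{m+j})_{j\ge0}$ as $m\to\infty$. It depends only on the congruence class of the unfolding. ∎

## S2 Proofs of the corollaries

**Proof of Corollary 2.** The reduced model of a walled model is walled. Its unfolded landscape is $C^1$ off the mirrors of the box, and fails to be differentiable on a relatively open part of every mirror. The isometry in Theorem 1 therefore maps one mirror arrangement onto the other, and so maps cells onto cells. Composing it with an element of the reflection group gives an isometry between the boxes. The converse is immediate.

For part (2), a non-empty proper spectator set would split $G$, and the full set would make $K$ constant. ∎

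**Proof of Corollary 3.** We follow Schwartz's argument [21]. Let $p_\theta$ be the density of $N$ observations. Girsanov's theorem and data processing give

$$\mathrm{KL}(p_\theta\,\|\,p_{\tilde\theta})\le2\|G-\tilde G\|_\infty+N\Big(\frac{\Delta t}{4}\|\nabla G-\nabla\tilde G\|_\infty^2+\frac{\|f-\tilde f\|_\infty^2}{2\sigma^2}\Big). \tag{8}$$

Let $\Theta_\varepsilon$ be the compact set in the statement. By Corollary 2, each $\theta\in\Theta_\varepsilon$ differs from $\theta_0$ in the mean of some bounded function of finitely many consecutive observations. By (8) and Pinsker's inequality, the difference persists in a neighborhood of $\theta$.

The drifts are uniformly bounded on $\Theta$, so the transition densities over $\Delta t$ have a uniform positive lower bound [22]. Under this Doeblin condition, a fixed deviation of a bounded empirical average has exponentially small probability, uniformly in the parameter [23]. A finite cover of $\Theta_\varepsilon$ thus yields tests $T_N$ and $c>0$ with

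$$\mathbb E_{\theta_0}T_N+\sup_{\theta\in\Theta_\varepsilon}\mathbb E_\theta(1-T_N)\le Ce^{-2cN}.$$

Writing $\pi$ for the prior, it follows that $(1-T_N)\int_{\Theta_\varepsilon}(p_\theta/p_{\theta_0})\,d\pi$ has mean at most $Ce^{-2cN}$.

Given $\eta>0$, (8) provides a neighborhood $B$ of $\theta_0$ on which $\mathrm{KL}(p_{\theta_0}\|p_\theta)\le\eta N$. The positive part of $\log(p_{\theta_0}/p_\theta)$ then has mean at most $\eta N+1$. By Jensen's and Markov's inequalities,

$$\int(p_\theta/p_{\theta_0})\,d\pi\ge\pi(B)\,e^{-cN}$$

except with probability at most $(\eta N+1)/(cN)$. Divide the two estimates, let $N\to\infty$, and then let $\eta\to0$. ∎

## S3 Construction of the counterexamples

Both constructions use an isometry that matches the operators and their ground states, and commutes with functions of $q$. By (2), such an isometry preserves the observed law.

### S3.1 Proof of Theorem 4

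We use the double commutation transformation [24]. Start from

$$\psi_0(q,y)=1+\tfrac12\cos q\,\cosh(1-|y|)>0.$$

This function is harmonic off $y=0$ and satisfies Neumann conditions. Across $y=0$, its $y$-derivative jumps by $\kappa(q)\psi_0(q,0)$, where

$$\kappa(q)=-\frac{\sinh(1)\cos q}{1+\frac12\cosh(1)\cos q}.$$

So $\psi_0$ is the ground state, with eigenvalue zero, of $T_0=-\Delta+\kappa(q)\delta(y)$.

For $|\tau|<1$, define

$$\phi=\sqrt2\sin\frac{\pi y}2,\qquad c(y)=1+\tau\int_0^y\phi^2,\qquad\eta=\frac\phi c,\qquad V_\tau=-2(\log c)''.$$

Differentiation gives $-\eta''+V_\tau\eta=\mu\eta$ with $\mu=\pi^2/4$. Let $T_\tau=-\Delta+V_\tau(y)+\kappa(q)\delta(y)$, with Neumann conditions in $q$ and $\partial_yu=-(c'/c)u$ at $y=\pm1$.

For $u$ even in $y$, set

$$Au=u-\tau\eta J,\qquad J(q,y)=\int_{-1}^y\phi(z)\,u(q,z)\,dz.$$

Since $\phi$ is odd, $J$ vanishes at $y=\pm1$. The identity $|Au|^2=|u|^2-\tau\,\partial_y(|J|^2/c)$ then shows that $A$ is an isometry. It commutes with functions of $q$.

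Let $u$ be an even eigenfunction of $T_0$. It is smooth on each closed half-rectangle, by reflection in $q$ and elliptic regularity. Since $\phi(0)=0$, the crease contributes nothing to

$$\int_{-1}^y\phi\,\partial_y^2u=\phi\,\partial_yu-\phi'u-\mu J.$$

Using $V_\tau=-2\tau(\eta\phi)'$, we find off the crease that

$$(-\partial_y^2+V_\tau)Au=-\partial_y^2u+\tau\eta\,(\phi\,\partial_yu-\phi'u-\mu J)=A(-\partial_y^2u).$$

At $y=0$, $Au$ has the same value and derivative jump as $u$. At $y=\pm1$, it satisfies $\partial_yAu=-(c'/c)Au$. Hence $Au$ is an eigenfunction of $T_\tau$ with the same eigenvalue, and $Ae^{-tT_0}=e^{-tT_\tau}A$ on even functions.

For small $\tau$, the function $\psi_\tau=A\psi_0$ is positive. It is therefore the ground state of $T_\tau$, and $T_\tau$ is the operator $H$ of the landscape $G_\tau=-2\log(\psi_\tau/\|\psi_0\|)$. These landscapes give the same observed law.

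They are Lipschitz and smooth on each side of the crease. None splits, because the jump of $\partial_yG_\tau$ is the non-constant function $-2\kappa(q)$. Finally, off the crease $\Delta\psi_\tau/\psi_\tau=V_\tau$, so $\|V_\tau\|_\infty$ is invariant under congruence of unfoldings. It is continuous in $\tau$ and vanishes only at $\tau=0$, so it takes a continuum of values. ∎

### S3.2 Proof of Theorem 5

*Step 1: the two models.* On the unit sphere, let $p(y)=(3y_3^2-1)/2$, so that $\Delta_Sp=-6p$. The commutator

$$Z=[\Delta_S,p]=2\nabla p\cdot\nabla-6p$$

is real and skew-symmetric. On the circle, set

$$r(q)=\tfrac32\cos q+\cos2q+\tfrac12\cos3q,\qquad m(q)=\int_0^qr,\qquad c=\tfrac16r'-m.$$

Define

$$T_\epsilon=-(\partial_q+\epsilon\,c(q)Z)^2-\Delta_S.$$

This operator is real, symmetric and elliptic, with analytic coefficients. Its principal part defines a metric $g_\epsilon$ whose volume form is the product volume. Hence $T_\epsilon$ is $-\Delta_{g_\epsilon}$ plus a potential. Let $\psi_\epsilon>0$ be its ground state, normalized to have mean square one. Put $G_\epsilon=-2\log\psi_\epsilon$, and let $L_\epsilon$ be the corresponding diffusion generator.

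*Step 2: equal laws.* Let $J$ act on spherical harmonics of degree $l$ by $(-1)^{\lfloor l/2\rfloor}$. Multiplication by $p$ sends degree $l$ into degrees $l-2$, $l$ and $l+2$. The commutator with $\Delta_S$ removes the middle term. Therefore $JZJ=-Z$ and

$$JT_\epsilon J=T_{-\epsilon}.$$

Ground states are simple, so $J\psi_\epsilon=\pm\psi_{-\epsilon}$. The unitary $J$ commutes with functions of $q$, which proves part (1).

*Step 3: different landscapes.* Perturbation theory for a simple eigenvalue gives $\psi_\epsilon=1+\epsilon\psi^{(1)}+O(\epsilon^2)$ in $C^2$, where $\psi^{(1)}$ has mean zero and

$$(-\partial_q^2-\Delta_S)\psi^{(1)}=-6c'p.$$

Since $-6c'=-r''+6r$, the solution is $\psi^{(1)}=rp$. Thus

$$G_\epsilon=-2\epsilon\,r(q)p(y)+O(\epsilon^2).$$

The function $r+1=\frac14\big(\sin2q/\sin(q/2)\big)^2$ is a Fejér kernel. So $r$ has minimum $-1$, and a unique global maximum $3$ at $q=0$, which is non-degenerate. Also, $p$ ranges from $-\frac12$ on the equator to $1$ at the poles.

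It follows that $rp$ has exactly two global maximizers, at $q=0$ over the poles, both non-degenerate. The maximum of $-rp$ is $\frac32$, attained exactly at $q=0$ over the equator. Each $G_\epsilon$ is invariant under $y\mapsto-y$ and under rotations about the polar axis. For small $\epsilon>0$, part (2) follows with $g_\pm=g_{\pm\epsilon}$ and $G_\pm=G_{\pm\epsilon}$.

*Step 4: no common factor.* Let $f=\cos q$. A common factor would make the equilibrium joint law of $f$ and $e^{tL}f$ the same in both models. Letting $t\downarrow0$, the law of $Lf+f$ would also agree. However,

$$L_\epsilon f+f=-2\sin q\ \frac{(\partial_q+\epsilon cZ)\psi_\epsilon}{\psi_\epsilon}=-12\,\epsilon\,\sin q\ m(q)\,p(y)+O(\epsilon^2).$$

Here $\sin q\ m(q)=\sin^2q\,\big(\frac43+\cos q+\frac23\cos^2q\big)$ is non-negative and not identically zero, and the spherical mean of $p^3$ is $2/35$. For small $\epsilon$, the third moment of $Lf+f$ therefore has opposite signs in the two models. This proves part (3). ∎
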